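\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\dR}{\mathbb{R}}
\newcommand{\EXP}{\mathrm{E}}
\newcommand{\Rd}{\mathrm{d}}
\newcommand{\cC}{\mathcal{C}}
\setlist{topsep=3pt,itemsep=2pt,parsep=0pt}

\title{A Short Convergence Proof for Actor-Critic Methods,\\ Including PPO and RUDDER}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Holzleitner et al.\ (2020) for actor-critic methods with neural networks, episodic samples, and a controlled Markov process. The original proof rests on the two time-scale theory of Karmakar and Bhatnagar. We replace that theory by a first-order condition: where a smooth function is maximal among the limit points of the iterates, its gradient is orthogonal to the averaged update direction. Applied first to the critic and then to the actor, this condition leaves only one possible limit point. The proof needs no Lipschitz constants and no regularity of the optimal critic as a function of the actor. We also make explicit a hypothesis on the actor that the original proof uses, and show that it cannot be omitted.
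\end{abstract}

\section{Introduction}

Actor-critic methods such as Proximal Policy Optimization (PPO) \citep{Schulman:17} and RUDDER \citep{Arjona:19} train two networks at once, and each network changes the loss of the other. Their convergence is usually studied by letting the critic learn faster than the actor \citep{Borkar:97}, as was done for tabular and linear critics by \citet{Konda:99} and \citet{Konda:03}. \citet{Holzleitner:20} obtained almost sure local convergence for deep networks trained on whole episodes. In their setting a controlled Markov process makes the policy greedier and remembers earlier policies. More recent analyses of PPO address other features, such as sample reuse and clipping \citep{Doering:26,Su:26}.

The proof in \citet{Holzleitner:20} consists of checking the hypotheses of a theorem of \citet{Karmakar:18}, so the work lies in that theorem. Following \citet{Borkar:06}, its proof interpolates the iterates in continuous time and shows that they track a non-autonomous ODE. It then extracts limits in a space of measure-valued paths, identifies a limiting differential inclusion, and appeals to the theory of chain transitive sets. This is done for both time scales. The later results of \citet{Yaji:20}, \citet{Borkar:24}, and \citet{Mahadevan:26} also compare the iterates with continuous-time dynamics. \citet{Vidyasagar:26} avoids this comparison by a supermartingale argument, which also gives boundedness and rates. However, it requires global exponential stability and has no Markov control.

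Our proof works directly with the set of limit points of the iterates. Suppose that a smooth function is maximal over this set at some point. If the averaged update increased the function there, the iterates would climb above the maximum. If it decreased the function, they could not keep returning to the maximum. So the update is orthogonal to the gradient. When the function is the loss being minimized, its maximizers and minimizers among the limit points are therefore critical points, and there is only one critical point. The argument takes place near a single parameter value, so the Markov control has to be averaged at that value only. Our contributions are that we:
\begin{itemize}
\item prove this first-order condition for both time scales by one argument, without interpolating the iterates;
\item treat the general controlled Markov process by a separation argument, without mixing rates or a solution of the Poisson equation;
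\item remove the Lipschitz assumptions, the invertibility of the critic's Hessian, and all regularity of the optimal critic.
\end{itemize}
Beyond calculus and compactness, the gradient case uses only martingale convergence and the theorems of Hahn--Banach and Riesz. Non-gradient updates need the Arzel\`a--Ascoli theorem in addition.

The ingredients have precedents. The first-order condition is the infinitesimal form of the known invariance of limit sets \citep{Benaim:96}; our contribution is its direct proof and its use on two time scales. Arguing near a single limit point is Nurminski's method \citep[see][]{Nurminski:19}. Strict maxima and penalization are standard devices for viscosity solutions \citep{Crandall:92}. Correcting a test function by tails of noise series is the perturbed test function method \citep{Kushner:03}, and \citet{Bianchi:21} combine test functions with occupation measures as an alternative to the ODE method. Lemma~\ref{lem:noise} is a step shared with \citet{Borkar:06} and \citet{Karmakar:18}. Lemma~\ref{lem:corrector} is the linear programming duality of average-cost control, which goes back to \citet{Manne:60}. The second half of Lemma~\ref{lem:target} is the invariance principle of \citet{Nagumo:42} and \citet{Bony:69}, proved by proximal aiming \citep{Clarke:98}.

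Section~\ref{sec:main} states the theorem and its corollaries for PPO and RUDDER. Section~\ref{sec:proof} lists the assumptions and contains the whole proof. The appendix relates our assumptions to the original ones.

\section{The Main Results}
\label{sec:main}

\subsection{Abstract Setting and Main Theorem}

\paragraph{Preliminaries.}
We use the setting of \citet{Holzleitner:20}. The MDP is finite, with horizon $T$, rewards $R_{t+1}=R(s_t,a_t)$, and returns $G_t$. In particular, there are finitely many episodes $\tau=(s_0,a_0,\ldots,s_T,a_T)$. The actor has parameters $\theta\in\dR^m$, the critic has parameters $\omega\in\dR^k$, and we write $x=(\theta,\omega)$. The policy $\pi(\theta,z)$ also depends on a control $z$. Absorbing the networks into per-episode losses $\phi$ and $\Phi$, the losses of actor and critic are
\begin{equation}
\label{eq:losses}
L_h(x,z)=\EXP_{\tau}\left[\phi(\tau,x,z)\right],\qquad
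L_g(x,z)=\EXP_{\tau\sim\pi(\theta,z)}\left[\Phi(\tau,x,z)\right].
\end{equation}
The first expectation is taken either (i) under $\pi(\theta,z)$ or (ii) under a fixed behavioral policy $\breve\pi$. With $h=\nabla_\theta L_h$ and $f=\nabla_\omega L_g$, online stochastic gradient descent reads
\begin{equation}
\label{eq:iter}
\begin{aligned}
\theta_{n+1}&=\theta_n-a(n)\big(h(x_n,z_n)+M^h_{n+1}\big),\\
\omega_{n+1}&=\omega_n-b(n)\big(f(x_n,z_n)+M^f_{n+1}\big),
\end{aligned}
\end{equation}
where $M^h_{n+1}$ and $M^f_{n+1}$ are the errors from sampling a single episode. Our results hold for any iteration of this form, whether or not $h$ and $f$ are gradients.

When $x$ is frozen, the control has a unique ergodic occupation measure $\Gamma_x$, see (A5) below. Passing to the ``limit'' of the control means averaging over $z$ with this measure:
\[
\bar h(x)=\int h(x,z)\,\Rd\Gamma_x,\qquad \bar f(x)=\int f(x,z)\,\Rd\Gamma_x .
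\]

\paragraph{Main Theorem.}
The result is local. Fix a starting point, a region $V_0\subset\dR^m$ for the actor, and for each $\theta\in V_0$ a region $U_\theta\subset\dR^k$ for the critic. Put $D=\{(\theta,\omega):\theta\in V_0,\ \omega\in U_\theta\}$.

For $O\subset\dR^d$ and $F:O\to\dR^d$, we call $p\in O$ a \emph{target} of $F$ on $O$ if at least one of the following holds.
\begin{itemize}[leftmargin=4em]
\item[(Grad)] Some function $\ell$, continuously differentiable on an open set containing $O$, satisfies $\nabla\ell\cdot F\neq0$ on $O\setminus\{p\}$. The main example is $F=\nabla\ell$ with $p$ the only critical point of $\ell$ in $O$.
\item[(Stab)] $F$ is continuous, $p$ is Lyapunov stable for $\dot\xi=-F(\xi)$, and every solution $\xi:[0,\infty)\to O$ tends to $p$. If solutions are not unique, stability refers to all of them.
\end{itemize}

\begin{theorem}
\label{th:main}
Assume (A1)--(A5) of Section~\ref{sec:theory}, and suppose that
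\begin{itemize}[leftmargin=4em]
\item[\rm(T1)] for every $\theta\in V_0$, the field $\bar f(\theta,\cdot)$ has a target $\lambda(\theta)$ on $U_\theta$;
\item[\rm(T2)] the field $\bar h(\cdot,\lambda(\cdot))$ has a target $\theta^*$ on $V_0$.
\end{itemize}
Then almost every path of Eq.~\eqref{eq:iter} that is bounded and has all its limit points in $D$ converges to $(\theta^*,\lambda(\theta^*))$. In particular, if the iterates almost surely stay in a compact subset of $D$, then
\[
(\theta_n,\omega_n)\to(\theta^*,\lambda(\theta^*))\quad\text{a.s.}
\]
\end{theorem}

This gives Theorem~1 of \citet{Holzleitner:20}, for both losses (i) and (ii). There, $\lambda(\theta)$ and $\theta^*$ are local minima of the limiting losses $L_g(\theta,\cdot)$ and $L_h(\cdot,\lambda(\cdot))$, and $D$ is written $V_0\times U_0$. Confinement of the iterates is assumed there too, in the comments on the loss assumptions and in their (A6) and (A7). Their proof treats the two averaged fields as the gradients of the limiting losses, with the minima as the only equilibria, which is (Grad). It then passes to asymptotic stability, which is (Stab). Either property is enough here.

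One point needs care. Their loss assumption (L3) says only that $L_h(\cdot,\lambda(\cdot))$ has a single local minimum. This implies neither property for the actor, and with (L3) alone the conclusion is false, see Section~\ref{sec:examples}. We therefore list (T2), which the original proof asserts and uses, as a hypothesis.

\subsection{Convergence Proof for PPO}

The PPO variant of \citet{Holzleitner:20} uses a softmax policy with slope $z_1$ and a trust region or regularization term $\rho$ with weight $z_2$. The control is
\begin{equation}
\label{eq:control}
z_n=\big((z_1)_n,(z_2)_n,(z_1)_{n-1},(z_2)_{n-1},x_{n-1}\big),
\end{equation}
where $(z_1)_n\to\beta>1$ and $(z_2)_n\to0$ according to the recursions in Section~\ref{sec:details}. The actor follows the policy gradient of $\EXP[-G_0+z_2\rho]$, with the advantage estimated by the critic as $\hat q-\hat v$. The critic fits $\hat q(s_t,a_t;\omega)$ by least squares to $Y_t=G_t$ (MC version) or to $Y_t=R_{t+1}+\hat q(s_{t+1},a_{t+1};\omega_{n-1})$ (TD version). Averaging over the control sets $z_1=\beta$, $z_2=0$, and $\omega_{n-1}=\omega$, so that
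\begin{align*}
\bar h(x)&=-\EXP_{\tau\sim\pi(\theta,\beta)}\Big[\sum_{t=0}^T\nabla_\theta\log\pi(a_t\mid s_t;\theta,\beta)\,\big(\hat q(s_t,a_t;\omega)-\hat v(s_t;\omega)\big)\Big],\\
\bar f(x)&=-\EXP_{\tau\sim\pi(\theta,\beta)}\Big[\sum_{t=0}^T\big(Y_t-\hat q(s_t,a_t;\omega)\big)\nabla_\omega\hat q(s_t,a_t;\omega)\Big].
\end{align*}
In the MC version $\bar f$ is the gradient of the limiting critic loss, so (T1) holds if $\lambda(\theta)$ is its only critical point in $U_\theta$. In the TD version $\bar f$ need not be a gradient. In both corollaries we assume that the networks, the regularizers, and their parameter gradients are jointly continuous in $(x,z)$.

\begin{corollary}[PPO]
Assume (A4), (T1), and (T2), and let the iterates stay in a fixed compact subset of $D$. Then both versions of PPO converge almost surely to $(\theta^*,\lambda(\theta^*))$.
\end{corollary}
\begin{proof}
Section~\ref{sec:details} verifies the remaining hypotheses of Theorem~\ref{th:main}.
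\end{proof}

\subsection{Convergence Proof for RUDDER}

In RUDDER the critic $g(\tau;\omega)$ predicts the return and yields redistributed rewards $R_{t+1}(\tau;\omega)$, which we count among the network outputs. The policy is the softmax of $z_1\hat q(\cdot\,;\theta)$, the control is again Eq.~\eqref{eq:control}, and the losses are
\begin{align*}
L_h&=\EXP_{\tau\sim\breve\pi}\Big[\tfrac12\sum_{t=0}^T\big(R_{t+1}(\tau;\omega)-\hat q(s_t,a_t;\theta)\big)^2+z_2\,\rho_\theta\Big],\\
L_g&=\EXP_{\tau\sim\pi(\theta,z)}\Big[\tfrac12\big(G_0-g(\tau;\omega)\big)^2+z_2\,\rho_\omega\Big],
\end{align*}
with regularizers $\rho_\theta$ and $\rho_\omega$.

\begin{corollary}[RUDDER]
For each $\theta\in V_0$, let $\lambda(\theta)$ be the only critical point in $U_\theta$ of the critic loss with $z_1=\beta$ and $z_2=0$. Assume (A4) and (T2), and let the iterates stay in a fixed compact subset of $D$. Then RUDDER converges almost surely to $(\theta^*,\lambda(\theta^*))$.
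\end{corollary}
\begin{proof}
The field $\bar f(\theta,\cdot)$ is the gradient of that loss, which gives (T1). Section~\ref{sec:details} verifies the remaining hypotheses of Theorem~\ref{th:main}.
\end{proof}

\section{Assumptions and Proof of Theorem~\ref{th:main}}
\label{sec:proof}

\subsection{The Stochastic Approximation Theory: Tangency to the Limit Set}
\label{sec:theory}

The following assumptions are implied by (A1)--(A5) and the first item of (A6) in \citet{Holzleitner:20}.
\begin{enumerate}[label=\textbf{(A\arabic*)},leftmargin=3em]
\item \emph{Controlled Markov process.} The control $z_n$ and an auxiliary process $u_n$ take values in compact metric spaces $S$ and $W$. Given $(x_l,z_l,u_l)_{l\le n}$, the law of $z_{n+1}$ is $\tilde p(\cdot\mid x_n,z_n,u_n)$.
\item \emph{Update functions.} $h$ and $f$ are continuous on $\dR^{m+k}\times S$.
\item \emph{Additive noise.} $M_{n+1}=(M^h_{n+1},M^f_{n+1})$ is a square-integrable martingale difference sequence. Its conditional second moment is at most $B(x_n)$ for a locally bounded function $B$.
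\item \emph{Learning rates.} $a(n)$ and $b(n)$ are positive and non-increasing, $\sum a(n)=\sum b(n)=\infty$, $\sum(a(n)^2+b(n)^2)<\infty$, and $a(n)=o(b(n))$.
\item \emph{Transition kernel.} For every $\psi\in C(S)$ the function
\[
\Delta\psi(x,z,u)=\int\psi(y)\,\tilde p(\Rd y\mid x,z,u)-\psi(z)
\]
is continuous. For each $x$ there is exactly one ergodic occupation measure, that is, one probability measure $\Gamma_x$ on $S\times W$ with $\int\Delta\psi(x,z,u)\,\Rd\Gamma_x=0$ for all $\psi\in C(S)$.
\end{enumerate}
Fix a countable dense subset $\cC$ of $C(S)$. Probability enters only through the first lemma.

\begin{lemma}
\label{lem:noise}
On almost every bounded path, for $c\in\{a,b\}$ and all $\psi\in\cC$, the series
\[
\sum_n c(n)M_{n+1}\qquad\text{and}\qquad\sum_n c(n)\,\Delta\psi(x_n,z_n,u_n)
\]
converge.
\end{lemma}
\begin{proof}
A square-integrable martingale converges almost surely on the event that the conditional variances of its increments have a finite sum \citep[Section~12.13]{Williams:91}. By (A3) and (A4) this covers the first series. By (A1), $\Delta\psi(x_n,z_n,u_n)$ is a bounded martingale difference plus $\psi(z_{n+1})-\psi(z_n)$. The same theorem covers the martingale part. The other part has bounded partial sums and $c(n)\downarrow0$, so Dirichlet's test applies.
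\end{proof}

The second lemma turns an inequality that holds on average into one that holds everywhere.

\begin{lemma}
\label{lem:corrector}
Fix $x$, and let $\gamma\in C(S)$ satisfy $\int\gamma(z)\,\Rd\Gamma_x>0$. Then there is $\psi\in\cC$ with $\gamma(z)+\Delta\psi(x,z,u)>0$ for all $(z,u)\in S\times W$.
\end{lemma}
\begin{proof}
Since $\|\Delta\psi\|_\infty\le2\|\psi\|_\infty$ and $S\times W$ is compact, it is enough to find $\psi$ in $C(S)$. If there is none, the affine space $\{\gamma+\Delta\psi(x,\cdot,\cdot):\psi\in C(S)\}$ misses the open convex cone of strictly positive functions in $C(S\times W)$. By Hahn--Banach, some continuous linear functional is positive on the cone and at most $0$ on the affine space. By Riesz, it is a probability measure $\Gamma$ up to scaling. It is bounded above on the linear space of all $\Delta\psi(x,\cdot,\cdot)$, so it vanishes there, and $\Gamma=\Gamma_x$ by (A5). Taking $\psi=0$ gives $\int\gamma\,\Rd\Gamma_x\le0$, a contradiction.
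\end{proof}

From now on, fix a bounded path on which the series of Lemma~\ref{lem:noise} converge. Let $\Lambda$ be the set of limit points of $(x_n)$, let $\Theta$ be its projection to $\dR^m$, and let $\Lambda_\theta=\{\omega:(\theta,\omega)\in\Lambda\}$ for $\theta\in\Theta$. These sets are compact and non-empty. We call a field $F$ \emph{tangent} to a compact set $K\subset\dR^d$ if
\[
\nabla\ell(q)\cdot F(q)=0\quad\text{whenever $\ell\in C^1(\dR^d)$ and $q\in K$ maximizes $\ell$ over $K$.}
\]

\begin{theorem}[Tangency]
\label{th:tangent}
\leavevmode
\begin{enumerate}[label=\rm(\alph*)]
\item For every $\theta\in\Theta$, the field $\bar f(\theta,\cdot)$ is tangent to $\Lambda_\theta$.
\item If $\Lambda_\theta$ is a single point $\lambda(\theta)$ for every $\theta\in\Theta$, then $\bar h(\cdot,\lambda(\cdot))$ is tangent to $\Theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $x^\circ=(\theta^\circ,\omega^\circ)\in\Lambda$, where in case (a) $\omega^\circ$ maximizes $\ell$ over $\Lambda_{\theta^\circ}$, and in case (b) $\theta^\circ$ maximizes $\ell$ over $\Theta$. We may assume that the maximizer is unique, because subtracting the squared distance to it from $\ell$ does not change the gradient there. With a constant $j\ge0$ to be chosen in Step~2, put
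\[
\begin{array}{llll}
\text{(a)}\quad & c=b,\quad & \gamma(x,z)=-\nabla\ell(\omega)\cdot f(x,z),\quad & H(x)=\ell(\omega)-j\,|\theta-\theta^\circ|^2,\\[3pt]
\text{(b)} & c=a, & \gamma(x,z)=-\nabla\ell(\theta)\cdot h(x,z), & H(x)=\ell(\theta).
\end{array}
\]
We must show that $\int\gamma(x^\circ,z)\,\Rd\Gamma_{x^\circ}=0$. Suppose instead that this number has sign $\sigma\in\{1,-1\}$.

\smallskip\noindent
\emph{Step 1: The corrected drift has a fixed sign near $x^\circ$.}
Apply Lemma~\ref{lem:corrector} to $\sigma\gamma(x^\circ,\cdot)$. By continuity and the compactness of $S\times W$, we get $\psi\in\cC$, $\epsilon>0$, and an open neighborhood $N$ of $x^\circ$ with
\begin{equation}
\label{eq:sign}
\sigma\gamma(x,z)+\Delta\psi(x,z,u)\ge2\epsilon\qquad\text{on }N\times S\times W .
\end{equation}

\smallskip\noindent
\emph{Step 2: Large values of $H$ on $\Lambda$ occur only in $N$.}
We claim that $H<H(x^\circ)$ on $\Lambda\setminus N$. In case (b) this holds because $x^\circ$ is the only point of $\Lambda$ with $\theta=\theta^\circ$. In case (a) only the compact set $\{x\in\Lambda\setminus N:\ell(\omega)\ge\ell(\omega^\circ)\}$ needs attention. It contains no point with $\theta=\theta^\circ$, so the claim holds for large $j$. By compactness there is $r<H(x^\circ)$ with $H<r$ on $\Lambda\setminus N$.

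\smallskip\noindent
\emph{Step 3: Removing the noise.}
Define
\[
\tilde x_n=x_n-\sum_{l\ge n}\big(a(l)M^h_{l+1},\,b(l)M^f_{l+1}\big),\qquad
v_n=H(\tilde x_n)-\sigma\sum_{l\ge n}c(l)\,\Delta\psi(x_l,z_l,u_l).
\]
The tails tend to zero, so $v_n=H(x_n)+o(1)$. Hence $(v_n)$ is bounded and $\limsup v_n\ge H(x^\circ)>r$. By Eq.~\eqref{eq:iter} and the mean value theorem,
\[
H(\tilde x_{n+1})-H(\tilde x_n)=-a(n)\,\nabla_\theta H(y_n)\cdot h(x_n,z_n)-b(n)\,\nabla_\omega H(y_n)\cdot f(x_n,z_n)
\]
for points $y_n$ with $y_n-x_n\to0$. In case (a) the first term is $O(a(n))=o(b(n))$. In case (b) the second term is zero. Since $\nabla H$ is uniformly continuous on bounded sets, in both cases
\begin{equation}
\label{eq:increment}
\sigma\,(v_{n+1}-v_n)=c(n)\big(\sigma\gamma(x_n,z_n)+\Delta\psi(x_n,z_n,u_n)+o(1)\big).
\end{equation}
In particular $v_{n+1}-v_n\to0$.

\smallskip\noindent
\emph{Step 4: Both signs are impossible.}
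For large $n$, the inequality $v_n\ge r$ forces $x_n\in N$, since otherwise some point of $\Lambda\setminus N$ would have $H\ge r$. By Eq.~\eqref{eq:sign} and Eq.~\eqref{eq:increment}, for all large $n$,
\[
v_n\ge r\quad\Longrightarrow\quad\sigma\,(v_{n+1}-v_n)\ge\epsilon\,c(n).
\]
As $(v_n)$ is bounded and $\sum c(n)=\infty$, it follows that $v_n<r$ infinitely often. If $\sigma=1$, this is a contradiction: the sequence exceeds $r$ at arbitrarily late times, and then it can only increase. If $\sigma=-1$, the sequence can increase only from below $r$. So for any late $n_0$ with $v_{n_0}<r$ we have $v_n\le r+\sup_{l\ge n_0}|v_{l+1}-v_l|$ for all $n\ge n_0$. This gives $\limsup v_n\le r$, again a contradiction.
\end{proof}

\subsection{Application to Proof of Main Result}

\begin{lemma}
\label{lem:target}
Let $p$ be a target of $F$ on $O$. If $F$ is tangent to a non-empty compact set $K\subset O$, then $K=\{p\}$.
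\end{lemma}
\begin{proof}
\emph{Case (Grad).} After multiplying by a cutoff that equals $1$ near $K$, we have $\ell\in C^1(\dR^d)$. Tangency, applied to $\ell$ and $-\ell$, shows that every maximizer and every minimizer of $\ell$ on $K$ equals $p$. So $\ell$ is constant on $K$, every point of $K$ is a maximizer, and $K=\{p\}$.

\smallskip\noindent
\emph{Case (Stab).} Let $q\in K$, $\kappa=\max_K|F|$, and $\delta>0$. Put $y_0=q$ and $y_{i+1}=y_i+\delta F(q_i)$, where $q_i$ is a point of $K$ nearest to $y_i$. Tangency with $\ell=-|\cdot-\,y_i|^2$ shows that $F(q_i)$ is orthogonal to $y_i-q_i$. Therefore
\[
|y_{i+1}-q_{i+1}|^2\le|y_{i+1}-q_i|^2\le|y_i-q_i|^2+\delta^2\kappa^2,
\]
so $|y_i-q_i|^2\le t\delta\kappa^2$ whenever $i\delta\le t$. The polygons through the points $(i\delta,y_i)$ are $\kappa$-Lipschitz. By Arzel\`a--Ascoli, along some sequence $\delta\to0$ they converge locally uniformly to a curve $y:[0,\infty)\to K$. Since $F$ is uniformly continuous on $K$, this curve satisfies $y(t)=q+\int_0^tF(y(s))\,\Rd s$.

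The reversed curves $\xi_l(t)=y(l-t)$, $0\le t\le l$, solve $\dot\xi=-F(\xi)$ and end at $q$. If $q\ne p$, stability gives an open ball around $p$ that none of them enters. A subsequential limit as $l\to\infty$ is then a solution $[0,\infty)\to K$ that does not tend to $p$, contrary to (Stab).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take a bounded path with $\Lambda\subset D$ on which the series of Lemma~\ref{lem:noise} converge. For each $\theta\in\Theta$ we have $\theta\in V_0$ and $\Lambda_\theta\subset U_\theta$. So Theorem~\ref{th:tangent}(a), (T1), and Lemma~\ref{lem:target} give $\Lambda_\theta=\{\lambda(\theta)\}$. Now Theorem~\ref{th:tangent}(b), (T2), and Lemma~\ref{lem:target} give $\Theta=\{\theta^*\}$. The bounded sequence $(x_n)$ thus has the single limit point $(\theta^*,\lambda(\theta^*))$.
\end{proof}

\paragraph{Convergent Controls.}
If the control actually converges, $z_n\to z$, both theorems hold with $\bar h=h(\cdot,z)$ and $\bar f=f(\cdot,z)$, and without (A1), (A5), or Lemma~\ref{lem:corrector}. Take $\psi=0$ in Step~1. Then Eq.~\eqref{eq:sign} holds for $x$ near $x^\circ$ and controls near $z$, which is all that Step~4 uses.

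\paragraph{Conclusions and Outlook.}
Local convergence of actor-critic methods follows from one first-order condition on the limit set, used once for each network. As in the original theorem, confinement of the iterates is a hypothesis, and the limit need not be an optimal policy. The argument gives no rate. It would be useful to find conditions on the networks under which confinement holds with high probability.

\appendix
\section{Appendix}

The proof of Theorem~\ref{th:main} does not depend on this appendix.

\subsection{Further Details on Sampling, PPO, and RUDDER}
\label{sec:details}

\paragraph{(A2) and (A3) in the abstract setting.}
Let $\pi$, $\phi$, $\Phi$, and their first two derivatives in $x$ be bounded and jointly continuous in $(x,z)$. This is what we use of the smoothness assumption (L1) of \citet{Holzleitner:20}, read with the continuity in $z$ that their (A2) requires. The losses in Eq.~\eqref{eq:losses} are finite sums over episodes, so (A2) holds.

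Let $Q(\tau;\theta,z)$ be the probability of $\tau$ under the actor's sampling policy. The one-episode estimates of $f$ and $h$ are $\nabla_\omega\Phi$ and $\nabla_\theta\phi+\phi\,\nabla_\theta Q/Q$. If $\kappa>0$ bounds the Hessian of $Q$, Taylor's formula gives
\[
0\le Q(\tau;\theta-\nabla_\theta Q/\kappa,z)\le Q-|\nabla_\theta Q|^2/(2\kappa).
\]
Thus $\nabla_\theta Q=0$ where $Q=0$, and $\sum_{\tau:Q>0}|\nabla_\theta Q|^2/Q$ is bounded. Both estimates are therefore unbiased and have bounded second moments, which gives (A3).

\paragraph{(A2) and (A3) for PPO and RUDDER.}
Softmax probabilities are positive. So for each episode, its probability and its update directions are continuous in $(x,z)$. The fields $h$ and $f$ are the expected update directions, hence continuous. The sampling errors have conditional mean zero, and they are bounded because the iterates stay in a fixed compact set.

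\paragraph{(A1) and (A5) for PPO and RUDDER.}
The slope evolves on $[1,\beta]$ by $z_1\mapsto(1-1/\beta)z_1+1$. The weight evolves by a continuous self-map of $[0,(z_2)_0]$ whose orbits tend to zero, for example $z_2\mapsto\alpha z_2$ with $0<\alpha<1$. Let $X$ be a closed ball containing the iterates. Take $S=([1,\beta]\times[0,(z_2)_0])^2\times X$ and let $W$ be a single point. The last component of the control is updated to the point of $X$ nearest to $x$, which along the algorithm is $x$ itself.

The kernel is then the Dirac measure at a point $\eta_x(z)$ that depends continuously on $(x,z)$. For frozen $x$, all orbits of $\eta_x$ tend to one fixed point $z(x)$, which equals $(\beta,0,\beta,0,x)$ for $x\in X$. Any invariant probability measure $\Gamma$ satisfies $\int\psi\,\Rd\Gamma=\int\psi\circ\eta_x^n\,\Rd\Gamma\to\psi(z(x))$. Hence $\Gamma_x$ is unique and is the Dirac measure at $z(x)$.

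\subsection{Further Details on the ODE Assumptions}

Assumption (A6) of \citet{Holzleitner:20} is phrased in terms of ODEs. With the signs appropriate for descent, it asks that $\lambda$ be Lipschitz, that $\lambda(\theta)$ be asymptotically stable for $\dot\omega=-\bar f(\theta,\omega)$ with basin $B_\theta$, and that $\dot\theta=-\bar h(\theta,\lambda(\theta))$ have a global attractor $A$. It also asks that $\omega_n$ eventually lie in a compact subset of each $B_\theta$.

The fields $\bar f$ and $\bar h$ are automatically continuous. Indeed, if $x_i\to x$, every weak limit point of $\Gamma_{x_i}$ satisfies the equations in (A5) that define $\Gamma_x$. So (T1) holds in the form (Stab) with $V_0=\dR^m$ and $U_\theta=B_\theta$, and the limit points lie in $D$. If $A=\{\theta^*\}$, then (T2) holds as well.

For a general compact, globally asymptotically stable set $A$, the proof of case (Stab) applies with a neighborhood of $A$ in place of the ball around $p$. It yields $\Theta\subset A$, and hence $x_n\to\{(\theta,\lambda(\theta)):\theta\in A\}$. This is the result of \citet{Karmakar:18} in the form quoted as Theorem~2 by \citet{Holzleitner:20}. We do not reprove the further results of \citet{Karmakar:18} on chain transitivity and non-unique occupation measures.

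\subsection{The Hypothesis on the Actor Cannot Be Omitted}
\label{sec:examples}

The actor follows the partial gradient of $L_h$ in $\theta$. The gradient of $L_h(\cdot,\lambda(\cdot))$ has a second term, which comes from $\lambda$, so the two can have different zeros. Take one state, one action, and a constant control, so that there is no noise. Let $V_0=U_\theta=(-2,2)$ and
\[
L_g(\theta,\omega)=\tfrac12(\omega-\theta)^2,\qquad L_h(\theta,\omega)=\tfrac12\theta^2+\omega,
\]
cut off smoothly far outside $D$. Then $\lambda(\theta)=\theta$, and the only critical point of $L_h(\theta,\lambda(\theta))=\frac12\theta^2+\theta$ is the minimum $\theta=-1$. So the loss assumptions (L1)--(L3) of \citet{Holzleitner:20} hold on the parameter region. (They must be read on such a region, because a compactly supported loss always has non-isolated critical points.) The iteration is
\[
\theta_{n+1}=(1-a(n))\,\theta_n,\qquad\omega_{n+1}=(1-b(n))\,\omega_n+b(n)\,\theta_n .
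\]
For learning rates at most $1$ and a starting point in $[-1,1]^2$, it stays in $[-1,1]^2$. Yet $\theta_n$ tends to $0$ and not to $-1$.

Even when the actor does follow the gradient of $L_h(\cdot,\lambda(\cdot))$, other critical points must be excluded from $V_0$. The loss $L_h=\theta^4/4-\theta^3/3$ has its only local minimum at $\theta=1$, but the actor started at $\theta_0=0$ never moves.

\end{document}
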